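# Optimal populations of noisy binary neurons fall at most 0.28 bits short of the equal coding formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of ON and OFF neurons that are silent at rest can encode $\log[1+\sum_i(e^{C_i}-1)]$ nats about a scalar stimulus, where $C_i$ is the maximal information of neuron $i$ alone. Here we ask how much of this can be guaranteed when only the numbers $C_i$ are known. We consider any number of neurons with binary activation functions and independent but otherwise arbitrary noise, including spontaneous firing. We prove that their thresholds and ON/OFF types can be chosen to encode at least $\log[1+c\sum_i(e^{C_i}-1)]$ nats, where $c=4e^{-1-\gamma}=0.826\ldots$ and $\gamma$ is Euler's constant. This constant is optimal. For $N$ identical neurons with OFF thresholds below ON thresholds, we also show that the maximal information minus $\log N$ has a limit that is independent of the ON-OFF mixture. For Poisson neurons in short coding windows, we evaluate this limit as an explicit integral at every spontaneous rate.

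## I. Introduction

Efficient coding theory asks how sensory neurons should be tuned to convey as much as possible about a stimulus. When few spikes are available, the best activation function of a Poisson neuron is a single step [1]. A population of such neurons is specified by its thresholds and by which neurons are ON or OFF. An optimal ON-OFF pair conveys exactly as much information as an optimal ON-ON pair [2], and this "Equal Coding Theorem" extends to any number of neurons [3]. Shao, Meister and Gjorgjieva [4] generalized it to other noise distributions, multi-step activation functions and unequal firing rates. Their expression for the maximal information can be written as

$$I^{\rm eq}=\log\Big[1+\sum_{i=1}^N\big(e^{C_i}-1\big)\Big],\tag{1}$$

where $C_i$ is the maximal information of neuron $i$ alone.

Equation (1) predicts the performance of a population from one number per neuron. Its derivation, however, needs a spontaneous rate of zero. A single spike then excludes part of the stimulus range, and the information decomposes neuron by neuron. This decomposition fails for spontaneously active neurons. Ref. [4] notes, citing [3], that its conclusions extend to binary Poisson neurons with a spontaneous rate, but it gives no formula or bound for the information in that case. Other noise sources have been studied mostly numerically, in small populations [5, 6]. The usual large-population theory uses Fisher information [7], which does not apply to step functions.

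How far below Eq. (1) can an optimal population fall if the $C_i$ are fixed and the noise is as unfavorable as possible? To our knowledge, this question has not been considered. We answer it exactly for binary neurons with independent noise: the supremum of the shortfall is $1+\gamma-\log4$ nats, or about $0.275$ bits. We first treat large populations of identical neurons by comparing them with an exactly solvable one. We then pass to heterogeneous populations of any size.

## II. Theoretical framework

We make the following assumptions:

- (i) $N$ neurons encode a scalar stimulus $s$ that has a probability density. Each neuron switches between a resting and a driven state at one threshold. ON neurons are driven above threshold and OFF neurons below.
- (ii) The spike count distributions in the two states are arbitrary and may differ between neurons.
- (iii) The spike counts are independent given $s$.
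- (iv) The order of the thresholds is prescribed arbitrarily. Their values, which may coincide or be infinite, are optimized, as are the ON/OFF types unless stated otherwise.

We describe a neuron of a given type by the pair $B=(B_0,B_1)$ of its response distributions below and above threshold. Changing its type gives $\bar B=(B_1,B_0)$. We discard neurons with $B_0=B_1$. Logarithms are natural, $\varphi(x)=x\log x$, and $B_u=(1-u)B_0+uB_1$. If the threshold is exceeded with probability $u$, the neuron alone encodes

$$I_B(u)=\sum_nJ_u\big(B_0(n),B_1(n)\big),\qquad J_u(a,b)=(1-u)\varphi(a)+u\varphi(b)-\varphi\big((1-u)a+ub\big).\tag{2}$$

We write $C=\max_uI_B(u)\le\log2$ and $w=e^C-1$.

A population $\mathcal A$ with given types is a word that lists its neurons in order of increasing threshold. The thresholds cut the stimulus axis into intervals $j=0,\dots,N$, and $W_j$ denotes the distribution of the population response in interval $j$. Any interval probabilities can be realized, so the maximal information is the capacity of the channel $j\mapsto W_j$. We denote its exponential by $Z(\mathcal A)$. For any distribution $Q$ we have the standard bound

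$$\log Z(\mathcal A)\le\max_jD(W_j\|Q),\tag{3}$$

where $D$ is the Kullback-Leibler divergence.

## III. Results

**Theorem 1.** *Under assumptions (i)–(iv), for every $N\ge1$ the maximal information satisfies*

$$I_N^{\max}\ge\log\Big[1+c\sum_{i=1}^N\big(e^{C_i}-1\big)\Big],\qquad c=4e^{-1-\gamma}.\tag{4}$$

*The constant $c$ cannot be increased, even for identical neurons. The supremum of $I^{\rm eq}-I_N^{\max}$ over all such populations is $\log(1/c)$.*

### A. Large populations of identical neurons encode the same information for every ON-OFF mixture

Consider a long row of copies of $B$, seen from the interval that contains the stimulus. Let $\ell_1,\ell_2,\dots$ have the law of $B_1(n)/B_0(n)$ with $n\sim B_0$. Let $\ell_{-1},\ell_{-2},\dots$ have the law of $B_0(n)/B_1(n)$ with $n\sim B_1$. All these variables are independent. The relative likelihoods of the intervals are $\Lambda_0=1$ and $\Lambda_{\pm k}=\ell_{\pm1}\cdots\ell_{\pm k}$. We define

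$$X=\sum_{k\ge0}\Lambda_k,\qquad Y=\sum_{k\ge0}\Lambda_{-k},\qquad\Sigma=X+Y-1,\qquad\lambda(B)=e^{-\mathbb E\log\Sigma}.\tag{5}$$

For $0<\operatorname{Re}z<1$ let

$$h(z)=\sum_nB_0(n)^{1-z}B_1(n)^z.$$

Then $\mathbb E\ell_1^z=h(z)$, $\mathbb E\ell_{-1}^z=h(1-z)$ and $|h(z)|\le h(\operatorname{Re}z)<1$. Hence $\Sigma$ has finite moments of every order below one, and $\lambda>0$. By symmetry, $\lambda(\bar B)=\lambda(B)$.

The number $\lambda$ is the contribution of one neuron to the exponential of the information (Supplemental Material 2):

$$Z(B^N)\ge(N+1)\lambda,\qquad\frac{Z(\bar B^{N-m}B^m)}N\to\lambda\quad\text{as }N\to\infty,\text{ uniformly in }m.\tag{6}$$

Equation (1) says that $\lambda=w$ for neurons that are silent at rest. We need a lower bound on $\lambda/w$ in general.

### B. Randomly spaced thresholds give an exactly solvable population

We now give the intervals independent exponential weights. With independent unit exponential variables $E_k,E'_k$, let

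$$f=\sum_{k\ge0}E_k\Lambda_k,\qquad g=\sum_{k\ge0}E'_k\Lambda_{-k},\qquad\lambda_*(B)=e^{-\mathbb E\log(f+g)}.$$

The interval that contains the stimulus receives two exponentials because it is selected in proportion to its weight.

From now on $\zeta=\frac12+it$, and $\langle\cdot\rangle$ denotes the average over real $t$ with probability density $\pi/(2\cosh^2\pi t)$. In Supplemental Material 3 we prove that

$$\lambda_*(B)=e^{\gamma-1}\exp\big\langle\log|1-h(\zeta)|\big\rangle,\qquad\lambda(B)\ge\lambda_*(B),\tag{7}$$

and that $\langle\log|\zeta|\rangle=-\gamma$.

### C. Deleting responses at random cannot increase the ratio $\lambda/w$

The inequality in Eq. (7) is too weak for our purpose. A noiseless neuron, for example, has $\lambda=w=1$ but $\lambda_*=0.655\ldots$. We strengthen it as follows.

Let $B^{(p)}$ be the neuron whose response is kept with probability $p$ and otherwise replaced by a blank symbol. This multiplies both $C$ and $1-h$ by $p$. The function $\log\lambda(B^{(p)})$ is locally absolutely continuous on $(0,1]$, and (Supplemental Material 4)

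$$p\frac{d}{dp}\log\lambda(B^{(p)})=\mathbb E\,\Xi\big(\log(1+1/\Sigma)\big),\qquad\Xi(x)=\frac{x}{1-e^{-x}},\tag{8}$$

where $\Sigma$ refers to $B^{(p)}$. The same increasing convex function $\Xi$ governs the single neuron:

$$p\frac{d}{dp}\log(e^{pC}-1)=\Xi(pC).\tag{9}$$

To compare the two, consider any neuron $B$. We have $\Sigma+1=X+Y$. Moreover, $\Sigma$ has the law of both $\ell X+Y$ and $X+\ell'Y$, where $\ell,\ell'$ are fresh copies of $\ell_1,\ell_{-1}$. Put $u=X/(X+Y)$. Averaging over $\ell$ or over $\ell'$ gives

$$\mathbb E\log(1+1/\Sigma)=\mathbb E\,D(B_0\|B_u)=\mathbb E\,D(B_1\|B_u).\tag{10}$$

By convexity of $D$, this common value is at least $\max_jD(B_j\|B_{\mathbb Eu})$, which is at least $C$ by Eq. (3).

We apply this to $B^{(p)}$. Jensen's inequality shows that Eq. (8) is at least Eq. (9), so $\lambda(B^{(p)})/(e^{pC}-1)$ is nondecreasing in $p$. By Eq. (7), $\lambda(B^{(p)})\ge p\lambda_*(B)$. Letting $p\to0$ gives the first inequality in

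$$\frac wC\,\lambda_*\le\lambda\le e^{D(B_0\|B_1)}\lambda_*.\tag{11}$$

For the second, averaging over the exponentials gives $\mathbb E\log(f+g)\le\mathbb E\log(\Sigma+1)$. Hence $\log(\lambda/\lambda_*)$ is at most the quantity in Eq. (10), which is at most $D(B_0\|B_1)$.

### D. The ratio $\lambda/w$ is at least $c$ for any noise

Let $S$ be the neuron that tosses a fair coin, acts as $B$ or $\bar B$ accordingly, and reports the coin along with its spike count. It equals $\bar S$ up to relabeling of responses. Its maximal information is $C_S=I_B(\frac12)\le C$, and its function $h$ takes the value $\operatorname{Re}h(\zeta)$ at $\zeta$. We have

$$1-\operatorname{Re}h(\zeta)=\sum_n\chi_t\big(B_0(n),B_1(n)\big),\qquad\chi_t(a,b)=\frac{a+b}2-\sqrt{ab}\,\cos\Big(t\log\frac ab\Big),$$

where the last term is zero if $ab=0$. We can therefore treat one spike count at a time. Define

$$A(a,b)=\tfrac14e^{2\gamma}\exp\langle\log\chi_t(a,b)\rangle,\qquad K(a,b)=\max_uJ_u(a,b),\qquad H(a,b)=J_{1/2}(a,b).$$

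In Supplemental Material 5 we prove that for all $a,b\ge0$,

$$K\le A^{18/25}H^{7/25}.\tag{12}$$

The geometric mean is superadditive, so Eq. (7) gives $\lambda_*(S)\ge c\sum_nA$. Also $C\le\sum_nK$ and $C_S=\sum_nH$. Summing Eq. (12) with Hölder's inequality yields

$$\lambda_*(B)\ge\lambda_*(S)\ge c\,C\,(C/C_S)^{7/18}.\tag{13}$$

Let $\rho(x)=(e^x-1)/x$. For $0<x\le\log2$,

$$\frac{d\log\rho}{d\log x}=\Xi(x)-1\le2\log2-1<\frac7{18}.$$

Thus $\rho(C_S)(C/C_S)^{7/18}\ge\rho(C)$. Applying Eq. (11) to $S$, we obtain

$$\lambda(S)\ge\rho(C_S)\,\lambda_*(S)\ge c\,C\rho(C)=c\,w(B).\tag{14}$$

Equations (6), (11) and (13) also give the following result.

**Theorem 2.** *Take $N$ identical binary neurons with independent noise, of which $m$ are ON, with the OFF thresholds below the ON thresholds. As $N\to\infty$, the maximal information is $\log(N\lambda)+o(1)$ uniformly in $m$, where*

$$c\,w\le\frac wC\lambda_*\le\lambda\le e^{D(B_0\|B_1)}\lambda_*$$

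*and $\lambda_*$ is given by Eq. (7).*

### E. The bound extends to heterogeneous populations of any size

Let $\bar{\mathcal A}$ be the mirror image of $\mathcal A$, with the order reversed and all types changed. Put $V(\mathcal A)=\frac12Z(\mathcal A\bar{\mathcal A})$. For any two populations (Supplemental Material 1),

$$Z(\mathcal A\bar{\mathcal B})\ge V(\mathcal A)+V(\mathcal B).\tag{15}$$

This is a form of reflection positivity, and we use it as in the chessboard estimates of statistical mechanics [8].

Fix $\mathcal A$ and a coin-tossing neuron $S$, and let $d_n=V(\mathcal AS^n)$. Applying Eq. (15) to $\mathcal AS^{n+1}$ and $\mathcal AS^{n-1}$ gives $2d_n\ge d_{n+1}+d_{n-1}$, so $d_n$ is concave. Restricting the stimulus to the middle block of $\mathcal AS^{2n}\bar{\mathcal A}$ gives $2d_n\ge Z(S^{2n})\ge2n\lambda(S)$. Therefore

$$V(\mathcal AS)-V(\mathcal A)=d_1-d_0\ge\limsup_{n\to\infty}\frac{d_n-d_0}n\ge\lambda(S).$$

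Now replace each neuron $i$ of the population by its coin-tossing version $S_i$. The empty population has $V=\frac12$. Equations (14) and (15) then give

$$Z(S_1\cdots S_N)\ge\tfrac12+V(S_1\cdots S_N)\ge1+\sum_i\lambda(S_i)\ge1+c\sum_iw_i.$$

The coins are observed and independent of the stimulus. At the optimal thresholds, the information of $S_1\cdots S_N$ is therefore the average of the information over the $2^N$ assignments of ON/OFF types. At least one assignment reaches this average, which proves Eq. (4).

### F. Weakly modulated neurons approach the bound

Consider neurons that fire at most one spike, with probability $(1-\delta)/2$ at rest and $(1+\delta)/2$ when driven. Changing the type only relabels the responses, so all assignments and orders are equivalent. As $\delta\to0$, we have $w\sim\delta^2/2$ and $D(B_0\|B_1)\to0$. Uniformly in $t$,

$$1-h(\zeta)=1-\sqrt{1-\delta^2}\,\cos(2t\operatorname{artanh}\delta)\le(1+o(1))\,2\delta^2|\zeta|^2.$$

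Equations (7) and (11) give $\lambda\le(1+o(1))\,2\delta^2e^{-1-\gamma}=(c+o(1))w$. By Eq. (6), as $N\to\infty$ we have $(Z-1)/(Nw)\to\lambda/w$ and $I^{\rm eq}-I_N^{\max}\to\log(w/\lambda)$. This completes the proof of Theorem 1. ∎

Finally, consider Poisson neurons with mean count $R$ when driven and $rR$ at rest, where $0\le r<1$. Here $h=e^{-R\Phi}$ with $\Phi(\zeta)=\zeta+(1-\zeta)r-r^{1-\zeta}$, and

$$1-e^{-R\Phi(1/2)}\le|1-h(\zeta)|\le R|\Phi(\zeta)|.$$

As $R\to0$, we have $D(B_0\|B_1)\to0$, and Eq. (2) gives $w\sim C\sim RK(r,1)$. Theorem 2, dominated convergence and Eq. (S5) below yield

$$\lim_{R\to0}\frac\lambda w=\kappa(r)=\frac{e^{\gamma-1}\exp\big\langle\log|\zeta+(1-\zeta)r-r^{1-\zeta}|\big\rangle}{e^{v-1}-v},\qquad v=\frac{r\log(1/r)}{1-r}.\tag{16}$$

Without spontaneous firing, $\kappa(0)=1$, in agreement with Eq. (1). As $r\to1$, Taylor's theorem gives $|\Phi|\le\frac12|\zeta|^2(1-r)^2r^{-3/2}$, while $K(r,1)\sim(1-r)^2/8$. Since $\kappa\ge c$, it follows that $\kappa(r)\to c$. Numerically, $\kappa(0.1)\approx0.87$.

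## IV. Discussion

We have shown that single-neuron information guarantees population information up to a sharp universal constant. Spontaneous firing can greatly reduce each $C_i$. Once that reduction is accounted for, the further loss relative to Eq. (1) is below 0.28 bits for the whole population, however large it is. Assigning the ON/OFF types by coin tosses already achieves this on average. Equation (16) shows that much of the possible loss occurs at modest spontaneous rates.

The closest information-theoretic result we know is that the binary symmetric channel is the least capable among output-symmetric channels of a given capacity [9]. That result does not cover asymmetric noise, such as Poisson noise, and does not determine the constant. The sums in Eq. (5) are familiar from change-point estimation [10], and $f$ is an exponential functional of a Lévy process [11]. Weak modulation corresponds to the Brownian case, in which this functional is a multiple of the reciprocal of an exponential variable [12]. This accounts for the appearance of Euler's constant.

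Our results have two main restrictions besides independence of the noise. First, Theorem 1 optimizes over the ON/OFF types and allows them to be interleaved. We have not proved it for every prescribed assignment. Second, for neurons that could use several firing levels, it applies with $C_i$ computed from two levels only.

## Supplemental Material

### 1. Joining two populations subtracts a positive definite overlap

For weights $\alpha_j\ge0$ on the intervals of $\mathcal A$, let $\mu_\alpha=\sum_j\alpha_jW_j$ and

$$F_{\mathcal A}(\alpha)=\sum_{j:\alpha_j>0}\alpha_j\Big[1-\mathbb E_{W_j}\log\frac{\mu_\alpha}{W_j}\Big].$$

If the weights have total $\tau$ and their normalization gives information $I$, then $F=\tau(1+I-\log\tau)$. The best $\tau$ is $e^I$, so $\max F_{\mathcal A}=Z(\mathcal A)$. The function $F$ is concave, because it differs by a linear function from $-\sum Q\,\varphi(\mu_\alpha/Q)$, where $Q$ is the uniform mixture of the $W_j$.

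In the concatenation $\mathcal{AB}$, the last interval of $\mathcal A$ is identified with the first interval of $\mathcal B$. Let $W$ and $W'$ be the response distributions of the two populations there. Given weights $\alpha$ and $\beta$, we add them on this interval. The resulting mixture is $\mu=\mu_\alpha\otimes W'+W\otimes\mu_\beta$.

Let $U=\mu_\alpha/W$ and $U'=\mu_\beta/W'$, evaluated at independent responses drawn from $W$ and $W'$. The terms of $F_{\mathcal{AB}}$ that carry the weights $\alpha$ sum to

$$F_{\mathcal A}(\alpha)-\sum(\mu_\alpha\otimes W')\log\frac{\mu}{\mu_\alpha\otimes W'}=F_{\mathcal A}(\alpha)-\mathbb E\Big[U\log\frac{U+U'}U\Big],$$

since the logarithm vanishes where $W=0$. Adding the corresponding terms for $\beta$ gives

$$F_{\mathcal{AB}}(\alpha+\beta)=F_{\mathcal A}(\alpha)+F_{\mathcal B}(\beta)-\mathbb E\,\omega(U,U'),\tag{S1}$$

where

$$\omega(a,b)=\varphi(a+b)-\varphi(a)-\varphi(b)=\int_0^\infty(1-e^{-ax})(1-e^{-bx})\frac{dx}{x^2}.$$

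The last two expressions agree because both vanish on the axes and have mixed derivative $1/(a+b)$. The kernel $\omega$ increases in each argument, and $\omega\le2\sqrt{ab}$ because $\log(1+x)\le\sqrt x$. Its positive definiteness is known from the Jensen-Shannon divergence [13].

**Proof of Eq. (15).** By concavity and symmetry, $F_{\mathcal A\bar{\mathcal A}}$ has a mirror-symmetric maximizer. It consists of weights $\alpha$ on $\mathcal A$ and their mirror image. With $\hat\alpha(x)=\mathbb E(1-e^{-xU})\in L^2(dx/x^2)$, Eq. (S1) gives

$$V(\mathcal A)=F_{\mathcal A}(\alpha)-\tfrac12\|\hat\alpha\|^2.$$

Choose $\beta$ for $\mathcal B$ in the same way. Then

$$Z(\mathcal A\bar{\mathcal B})\ge F_{\mathcal A}(\alpha)+F_{\mathcal B}(\beta)-(\hat\alpha,\hat\beta)=V(\mathcal A)+V(\mathcal B)+\tfrac12\|\hat\alpha-\hat\beta\|^2.\qquad∎$$

### 2. The limit of large populations

With equally probable intervals, the information is

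$$\log(N+1)-\frac1{N+1}\sum_j\mathbb E_{W_j}\log\sum_k\frac{W_k}{W_j}.$$

For $B^N$, each inner sum is distributed as a partial sum of $\Sigma$. Hence $Z(B^N)\ge(N+1)\lambda$.

For a mixed population, fix $L$ and take $j$ more than $L$ intervals from the ON/OFF border. The terms with $|k-j|\le L$ again form a partial sum of $\Sigma$, which is at least 1. The remainder $\Delta$ increases the logarithm by at most $\sqrt\Delta$, and $\mathbb E\sqrt\Delta\le2\sum_{k>L}h(\frac12)^k$. The same estimate with $L=0$ bounds the contribution of each of the at most $2L+1$ other intervals. Letting $N$ and then $L$ grow gives $\liminf Z/N\ge\lambda$, uniformly in $m$.

For the upper bound, append $L$ copies of $B$ at each end of $B^n$. Their states are constant on the original intervals, so they add no information there. Apply Eq. (3) to the original intervals, with $Q$ the uniform mixture over the extended population:

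$$Z(B^n)\le(n+2L+1)\exp\Big(-\mathbb E\log\sum_{|k|\le L}\Lambda_k\Big).$$

Revealing which of two blocks contains the stimulus shows that $Z(\mathcal{AB})\le Z(\mathcal A)+Z(\mathcal B)$. Letting $N$ and then $L$ grow gives $\limsup Z/N\le\lambda$, uniformly in $m$. ∎

### 3. The exact solution for randomly spaced thresholds

If $G$ is analytic with polynomial growth on $|\operatorname{Re}z|\le\frac12$, the residue theorem for $G(z)\pi^2/\sin^2\pi z$ gives the classical identity

$$G'(0)=\langle G(\zeta)-G(\zeta-1)\rangle.\tag{S2}$$

Let $\psi$ be the digamma function. Taking $G(z)=\log\Gamma(1+ia+z)$ with $a$ real, and $G(z)=r^z$ with $0<r<1$, we obtain

$$\langle\log|\zeta+ia|\rangle=\operatorname{Re}\psi(1+ia),\qquad\langle\log|\zeta|\rangle=-\gamma,\qquad\langle r^\zeta\rangle=\frac{r\log(1/r)}{1-r}.\tag{S3}$$

We next use the standard Mellin recursion for exponential functionals and a periodicity argument [11, 14]. The transforms $M(z)=\mathbb Ef^z$ and $\tilde M(z)=\mathbb Eg^z$ are analytic for $|\operatorname{Re}z|<1$. Negative moments exist because $f\ge E_0$ and $g\ge E_0'$.

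We have $f=E_0+\ell_1f'$, where $f'$ is a copy of $f$ independent of $E_0$ and $\ell_1$. Integration by parts gives $\mathbb E(E_0+a)^z=a^z+z\,\mathbb E(E_0+a)^{z-1}$ for $a\ge0$. Hence, for $0<\operatorname{Re}z<1$,

$$(1-h(z))M(z)=zM(z-1),\qquad(1-h(z))\tilde M(1-z)=(1-z)\tilde M(-z).\tag{S4}$$

It follows that $M(z)\tilde M(-z)\sin(\pi z)/(\pi z)$ extends to an entire function of period one. It is $O(e^{\pi|\operatorname{Im}z|})$, so its nonconstant Fourier coefficients vanish. Therefore

$$\mathbb E(f/g)^z=M(z)\tilde M(-z)=\frac{\pi z}{\sin\pi z}.$$

This identity says that $f/(f+g)$ is uniform on $[0,1]$, as expected of a calibrated posterior probability. Thus $\mathbb E\log(f+g)=1+\mathbb E\log f$.

It also shows that $M$ has no zeros, and that $\log|M|=O(1+|\operatorname{Im}z|)$ on $|\operatorname{Re}z|\le\frac34$. By the gradient estimate for harmonic functions, $\log M$ has polynomial growth on $|\operatorname{Re}z|\le\frac12$. Equations (S2)–(S4) now give

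$$\mathbb E\log f=\Big\langle\log\Big|\frac{\zeta}{1-h(\zeta)}\Big|\Big\rangle=-\gamma-\langle\log|1-h(\zeta)|\rangle,$$

which proves the formula in Eq. (7).

For the inequality, let $F_N$ be the value of $F$ for $B^N$ with all weights equal to one. By monotone convergence, $F_N/(N+1)\to1+\log\lambda$. Now use independent unit exponential weights. Size-biasing an exponential variable gives a sum of two, so the mean contribution of each interval to $F$ is at least $1-\mathbb E\log(f+g)$. Concavity gives $F_N\ge\mathbb EF\ge(N+1)(1+\log\lambda_*)$. Hence $\lambda\ge\lambda_*$. ∎

### 4. The effect of random deletion

In this section all variables refer to $B^{(p)}$. Let $X_n,Y_n$ be the sums in Eq. (5) restricted to $k\le n$.

First apply Eq. (S1) with $\mathcal A$ empty and of weight one, and with weights $(0,1,\dots,1)$ on $N$ neurons. This gives $F_N=1+F_{N-1}-\mathbb E\omega(X_N-1,1)$. Since $F_N/N\to1-\mathbb E\log\Sigma$, we conclude that

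$$\mathbb E\,\omega(X-1,1)=\mathbb E\log\Sigma.$$

Next give neuron $i$ its own retention probability $p_i$. Then $F_N$ is affine in $p_i$, so $p_i\partial_{p_i}F_N=F_N-F_N|_{p_i=0}$. The same observation underlies the area theorem for erasure channels [15].

Cut the population just before neuron $i$, and assign the weight of the shared interval to the lower part. Neuron $i$ is in the same state on all weighted intervals of the upper part, so only the overlap in Eq. (S1) depends on $p_i$. Summing over $i$,

$$p\frac{dF_N}{dp}=\sum_{i=1}^N\mathbb E\big[\omega(X_{N-i},Y_{i-1})-\omega(\ell X_{N-i},Y_{i-1})\big].$$

Both expectations increase with the two indices. They are bounded by $2\,[p(1-h(\frac12))]^{-2}$, where $h$ refers to the original neuron. Divide by $p(N+1)$, integrate over a compact subinterval of $(0,1]$, and let $N\to\infty$. Since $\ell X$ has the law of $X-1$, dominated convergence gives absolute continuity and

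$$p\frac d{dp}\log\lambda(B^{(p)})=\mathbb E\big[\omega(X,Y)-\omega(X-1,Y)\big].$$

The bracket equals $(\Sigma+1)\log(1+1/\Sigma)+\log\Sigma-\omega(X-1,1)$. The last two terms cancel in expectation, and the first is $\Xi(\log(1+1/\Sigma))$. This proves Eq. (8). ∎

### 5. The inequality for a single spike count

**Lemma:** $K\le A^{18/25}H^{7/25}$ for all $a,b\ge0$.

**Proof:** The three functions are symmetric, homogeneous of degree one, and zero at $a=b$. For $(a,b)=(e^{-x},e^x)$ with $x>0$, direct calculation gives

$$K=e^{x\coth x-1}-\frac x{\sinh x},\qquad H=x\sinh x-\cosh x\log\cosh x,\qquad\chi_t=2|\sinh x\zeta|^2.\tag{S5}$$

We put $y=x^2$ and distinguish two cases.

*Case 1: $y\le3/2$.* With $\tau=\tanh(x/2)$, convexity gives $\log\cosh x=2\operatorname{artanh}\tau^2\le x\tau$. Hence $dH/dx=x\cosh x-\sinh x\log\cosh x\ge x$, and $H\ge y/2$.

For $A$, the product formula for $\sinh$ and Eq. (S3) give

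$$\log\frac{2A}y=4\sum_{k\ge1}\big[\operatorname{Re}\psi(1+ia_k)-\log a_k\big],\qquad a_k=\frac{\pi k}x.$$

The Euler-Maclaurin formula states that

$$\psi(z)=\log z-\frac1{2z}-\frac1{12z^2}+\frac1{120z^4}+\int_0^\infty\frac{b_4(\xi)}{(\xi+z)^5}\,d\xi,$$

where the periodic Bernoulli function satisfies $|b_4|\le1/30$. At $z=ia$ the integral has modulus at most $1/(45a^4)$. Since $\operatorname{Re}\psi(1+ia)=\operatorname{Re}\psi(ia)$, each bracket above is at least $1/(12a_k^2)-1/(72a_k^4)$. Summing gives

$$\frac{18}{25}\log\frac{2A}y\ge\frac y{25}-\frac{y^2}{2250}\ge\log\Big(1+\frac y{25}\Big),$$

where we used $\log(1+\epsilon)\le\epsilon-\epsilon^2/3$ for $0\le\epsilon\le\frac12$.

For $K$, let $\eta(y)=x\coth x-1=\sum_{k\ge1}2y/(y+\pi^2k^2)$. The inequality $(1+\epsilon)^{-2}\le1-2\epsilon+3\epsilon^2$ gives

$$\eta'(y)\le\frac13-\frac{2y}{45}+\frac{2y^2}{315}.$$

For $P=1+y/3+y^2/30+y^3/500$, multiplying out yields

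$$P'-P\eta'\ge y^2\,(0.0033-0.0014y-0.00013y^2-0.00002y^3)\ge0.$$

Thus $e^\eta\le P$. The Taylor series of $x/\sinh x$ alternates with decreasing terms in this range, so

$$\frac x{\sinh x}\ge1-\frac y6+\frac{7y^2}{360}-\frac{31y^3}{15120}.$$

Subtracting gives $2K/y\le1+y/36+0.00811y^2\le1+y/25$. Together, the three bounds prove the lemma in this case.

*Case 2: $y\ge3/2$, or $a=0$.* Rescale to $(a,b)=(r,1)$ with $0\le r\le e^{-\sqrt6}<0.0864$. With $v$ as in Eq. (16), we have $0\le v<0.232$, $K=e^{v-1}-v$ and $\chi_t=\frac12|1-r^\zeta|^2$. Expanding $\log(1-r^\zeta)$ and using Eq. (S3),

$$A=\frac{e^{2\gamma}}8\exp\Big(-2\sum_{k\ge1}\frac{r^k\log(1/r)}{1-r^k}\Big)\ge\frac{e^{2\gamma}}8e^{-2v/(1-r)}\ge0.3965\,e^{-2.19v}.$$

The function $\log K+2.19v$ is concave in $v$, because $KK''-K'^2=(2-v)e^{v-1}-1\le0$. At $v=0.19$ its value is below $\log0.3864$ and its slope lies in $(0,0.012)$. The tangent there gives $K\le0.3866\,e^{-2.19v}$. Hence $A>1.025K$.

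Finally, we use Majani's theorem [16]: for every discrete binary-input channel, the uniform input achieves at least the fraction $\frac e2\log2$ of capacity. Apply it to a single-spike neuron with spike probabilities $\epsilon r$ and $\epsilon$, and let $\epsilon\to0$. This gives $K/H\le2/(e\log2)$, so

$$(K/H)^{7/18}<1.024<A/K.$$

Rearranging proves the lemma. ∎
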